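\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ext}{\mathrm{Ext}}

\title{Extracting Randomness Rate 1 in Polynomial Time with Almost Optimal Random Advice, Down to Polylogarithmic Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time procedure that turns any $n$-bit string of Kolmogorov complexity at least $m$ into $m$ bits of randomness rate $1-o(1)$, using $\log\frac nm+O(\log\log\frac{4n}{m})+\omega(1)$ bits of advice. It applies to every $m\ge\log^c n$, for an absolute constant $c$, and almost every advice string works. In this range, if $m\le n/2$, then $\log\frac nm+\omega(1)$ bits are necessary even without a time bound. Zimand's extractor for this task uses $\omega(\log\frac nm)$ bits and is not known to be efficient. If only one advice string has to work, we reach output complexity $m-d$, for any $\log^c n\le d\le n/4$, with $\log\frac nd+O(\log\log\frac nd)$ bits of advice.
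\end{abstract}

{\bf Keywords:} Kolmogorov extractors, advice, condensers, explicit constructions.

\section{Introduction}

An $n$-bit string $x$ with Kolmogorov complexity $C(x)\ge m$ holds $m$ bits of randomness in diluted form. A Kolmogorov extractor tries to concentrate them into an $m$-bit string $z$ whose randomness rate $C(z)/m$ is close to $1$. Apart from trivial cases, no computable function does this for every $x$, so the extractor is given a second input, a short \emph{advice} string. We ask how long the advice must be when the extractor runs in polynomial time. Our main concern is the dependence on the rate $m/n$ of the source, which may tend to $0$.

Without a time bound the problem is well understood. Zimand~\cite{Zim} showed that $\omega(\log\frac nm)$ bits of advice suffice to obtain $m$ bits of rate $1-o(1)$. He also deduced from a theorem of Vereshchagin and Vyugin~\cite{VV} that $O(1)$ bits do not. His extractor is found by exhaustive search, and his version with polynomial-size circuits needs $m\le\log^{O(1)}n$. For constant input and output rates, Bienvenu, Csima and Harrison-Trainor~\cite{BCH} determined the exact number of advice values. Their construction is probabilistic, and they ask what can be done in polynomial time. The following form of the lower bound in these papers is our benchmark.

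\begin{fact}\label{f:lower}
(See Theorem~\ref{t:lower}.) Let $\log^2n\le d\le m/2$. A computable extractor that obtains $m$ bits of complexity at least $m-d$ from every $n$-bit string of complexity at least $m$ needs more than $\log\frac{n-m}{d}-1$ bits of advice. Hence, for $\log^3 n\le m\le n/2$, rate $1-o(1)$ requires $\log\frac nm+\omega(1)$ bits.
\end{fact}

Less is known in polynomial time. Buhrman, Fortnow, Newman and Vereshchagin~\cite{BFNV} extract almost all the complexity with $O(\log n)$ bits of advice. Fortnow et al.~\cite{FHPVW} pass from any constant rate to any constant rate below $1$ with constant advice. The somewhere condensers of Barak et al.~\cite{BKSSW}, Raz~\cite{Raz} and Zuckerman~\cite{Zuc} lead to advice $O(\log\frac nm)$. Their leading constant comes from a sum-product estimate and exceeds $1$, and their output keeps only part of the complexity. For sources of constant rate, Zuckerman's dispersers~\cite{Zuc} give deficiency $d$ with $O(n/d)$ advice values. They output a fixed fraction of the $m$ bits, and the hidden constant depends on that fraction and on the rate.

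We obtain the optimal leading term in polynomial time, for constant and vanishing rates alike, with output length exactly $m$. Moreover, the advice can be chosen at random.

\begin{fact}\label{f:random}
(See Theorem~\ref{t:random} and Corollary~\ref{c:rate1}.) Let $\log^cn\le m\le n$. There is a polynomial-time extractor $E$ with $m$ output bits and
\[
\log\frac nm+O\Big(\log\log\frac{4n}m\Big)+\omega(1)
\]
bits of advice such that, whenever $C(x)\ge m$, a $1-o(1)$ fraction of the advice strings $\alpha$ satisfy $C(E(x,\alpha))\ge m-o(m)$.
\end{fact}

For instance, if $m=n/\log n$, then $(1+o(1))\log\log n$ random bits suffice, and no computable extractor manages with $\log\log n$. We derive Fact~\ref{f:random} from a result that also has almost optimal dependence on the deficiency of the output.

\begin{fact}\label{f:main}
(See Theorem~\ref{t:main}.) Let $m\le n$ and $\log^cn\le d\le n/4$. There is a polynomial-time extractor $E$ with $m$ output bits and $\log\frac nd+O(\log\log\frac nd)$ bits of advice such that, whenever $C(x)\ge m$, some advice string $\alpha$ satisfies $C(E(x,\alpha))\ge m-d$.
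\end{fact}

All constants are absolute. For $2d\le m\le n/2$, Facts~\ref{f:lower} and~\ref{f:main} differ only in the $O(\log\log\frac nd)$ term. We do not know how to remove this term, so we do not reach the exact bound of~\cite{BCH}. We also leave out the range $m<\log^cn$, which the extractors of~\cite{Zim} cover.

\medskip
{\bf Outline of the method.}
An extractor with $h$ bits of advice produces a list of $2^h$ strings. The main task is to map a source of rate $1/t$ to a list of $t\log^{O(1)}t$ strings, one of which has constant rate. After a further increase in rate, such a string, obtained from a late part of $x$, serves as the seed for extracting from the earlier part.

For large $t$, folded Reed--Solomon codes give such a list by known arguments~\cite{GR,GUV}. They lose a factor $\log^{O(1)}n$, which is too much for small $t$. There we use a recursion that shortens its own list. Split the source into three parts $u_1,u_2,u_3$, each with some complexity given the preceding ones. Compute a list from $u_2$ recursively, and concatenate its members in groups. This shortens the list but lowers the rate. The part $u_3$ restores the rate at a much smaller cost in list size, for two reasons.
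\begin{itemize}
\item A string of rate $1/G$ can be brought to constant rate \emph{without advice} if we are given $O(\log G)$ short strings, each with just $\log^2 n$ bits of new complexity (Lemma~\ref{l:amplify}).
\item Such strings can be found by writing a Reed--Solomon encoding of $u_3$ on the vertices of an expander and reading growing balls around a vertex (Lemma~\ref{l:balls}). Most vertices work, so the position in the list can be reused as the name of the vertex.
\end{itemize}
Finally, $u_1$ restores the length of the output.

Several ideas are borrowed. Cutting a source along a binary tree comes from work on dispersers~\cite{SSZ,TS}. Goodman, Li and Zuckerman~\cite{GLZ} use other blocks of a block source to merge the rows of a somewhere condenser, by a different mechanism. Lemma~\ref{l:balls} combines reconstruction from next-symbol predictors, as in~\cite{TZS}, with the fact that dense subsets of expanders have large components~\cite{AC}. The remaining tools are credited in Section~\ref{s:prelim}.

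\section{Preliminaries}\label{s:prelim}

\subsection{Notation and conventions}

Logarithms are in base $2$. The integer $n$ is sufficiently large, and $\lambda=\log n$. We write $C(x\mid w)$ for plain conditional complexity and call $C(x\mid w)/|x|$ the \emph{rate of $x$ given $w$}. Every statement holds for all conditions $w$, and the algorithms never see $w$. All other strings have length $n^{O(1)}$, so a length or a position in a list costs $O(\lambda)$ bits. Hidden constants do not depend on $w$.

We use three standard facts~\cite{LV}.
\begin{itemize}
\item For an integer $k$, fewer than $2^k$ strings have $C(x\mid w)<k$, and they can be enumerated from $w$ and $k$.
\item If a finite set $B$ can be enumerated from $w$ and $O(\lambda)$ further bits, its members satisfy $C(x\mid w)\le\log|B|+O(\lambda)$.
\item (Chain rule.) $C(x,y\mid w)=C(x\mid w)+C(y\mid w,x)\pm O(\lambda)$.
\end{itemize}

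For an interval $I=(p,p']$ of positions in $x$, let $x_I$ be the corresponding substring and $x_{<I}$ the prefix of length $p$. The \emph{weight} of $I$ is $C(x_{<I}x_I\mid w)-C(x_{<I}\mid w)$. Weights of adjacent intervals add up, and the weight of $I$ equals $C(x_I\mid w,x_{<I})\pm O(\lambda)$. If $|x|$ is a power of two, the \emph{dyadic} intervals of depth $i$ are those obtained by halving $i$ times.

A string of at most $Db$ bits, padded with zeros, is identified with a polynomial of degree less than $D$ over $\F_{2^b}$. These fields, and irreducible polynomials over them, can be constructed in deterministic polynomial time~\cite{Sho}.

\subsection{Incidences, seeded extractors and expanders}

\begin{theorem}\label{t:incidence}
Consider at most $M$ points and at most $M$ lines in $\F_q^2$.

(a) (\cite{BKT,BGK}, in the form given in~\cite{Zuc}.) There is a constant $\alpha_0\in(0,0.1]$ such that, if $q=2^p$ with $p$ prime and $M\le q^{1.5}$, the number of incidences is $O(M^{3/2-\alpha_0})$.

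(b) (\cite{Vinh}.) For every $q$, the number of incidences is at most $M^2/q+M\sqrt q$.
\end{theorem}

\begin{theorem}[\cite{GUV}]\label{t:guv}
There is a constant $c_0$ such that for all positive integers $\ell\ge2\kappa$, $e\ge\log\ell$ and $a\ge c_0e$ there is a polynomial-time function $\Ext:\zo^\ell\times\zo^a\to\zo^\kappa$ with the following property. If $X$ has min-entropy at least $2\kappa$ and $U$ is uniform and independent of $X$, then $\Ext(X,U)$ is within statistical distance $2^{-e}$ of uniform.
\end{theorem}

\begin{theorem}[a standard consequence of \cite{GG}]\label{t:expander}
For every $\delta>0$ there is a power of two $\Delta$ with the following property. For every power of two $N$ one can construct, in time $N^{O(1)}$, a graph with $N$ vertices and degrees less than $\Delta$ in which any two disjoint sets of at least $\delta N/3$ vertices are joined by an edge.
\end{theorem}

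\subsection{Condensers and mergers for individual strings}

The next four lemmas adapt known constructions to Kolmogorov complexity. They are proved in the Appendix. In each, the length of the outputs depends only on the parameters. The first is Zuckerman's point--line condenser~\cite{Zuc}.

\begin{lemma}\label{l:pointline}
There is an integer $c_1$ such that the following holds for every power of two $\rho\ge2$ and every $\ell\ge\rho^{c_1}\lambda^2$. From $x\in\zo^\ell$ one can compute in polynomial time two lists, each consisting of $\rho^{c_1}$ strings of a common length in $[\ell/\rho^{c_1},\ell]$, such that:

(a) if $C(x\mid w)\ge\gamma\ell\ge\rho^{c_1}\lambda^2$, some string in the first list has rate at least $\min(\rho\gamma,2/3)$ given $w$;

(b) if $C(x\mid w)\ge2\ell/3$, some string in the second list has rate at least $1-1/\rho$ given $w$.
\end{lemma}

The second is the condenser of Guruswami, Umans and Vadhan~\cite{GUV}, used with an imperfect seed $y$. It draws on $u$ to produce a longer string with about the rate of $y$.

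\begin{lemma}\label{l:stretch}
Given $u$, $y$ and positive integers $s$ and $e\le|y|$, one can compute in polynomial time a string $z$ of length $s|y|$ such that, if $C(u\mid w)\ge se+\lambda^2$ and $C(y\mid w,u)\ge e+\lambda^2$, then $C(z\mid w)\ge se$.
\end{lemma}

The third is the curve merger of Dvir and Wigderson~\cite{DW}, analyzed with multiplicities as in~\cite{DKSS}. It turns a list with one good member into a list with mostly good members. Our proof also uses a dimension count as in~\cite{NW} and a random projection as in~\cite{EOT}.

\begin{lemma}\label{l:merger}
Let $q\ge L$ be a power of two, and identify $\zo^\sigma$ with the set $S$ of the first $2^\sigma\le q$ elements of $\F_q$. Let $z_1,\dots,z_L\in S^r$ and $M=\max_iC(z_i\mid w)$. Let $\Gamma:\F_q\to\F_q^r$ be the curve of degree less than $L$ whose values at the first $L$ field elements are $z_1,\dots,z_L$.

(a) For every integer $1\le\mu\le r$, all but at most $|S|Lr/\mu$ elements $a\in\F_q$ satisfy
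\[
C(\Gamma(a)\mid w)\ge M-\log\tbinom{r+\mu}{\mu}-\lambda^2 .
\]

(b) If $S=\zo$ and $M\ge\lambda^2$, all but at most $64L$ elements $a$ satisfy $C(\Gamma(a)\mid w)\ge M/2$.
\end{lemma}

The fourth is list recovery of folded Reed--Solomon codes~\cite{GR,GUV}.

\begin{lemma}\label{l:folded}
Let $\lambda^3\le k\le\ell\le2n$. From $x\in\zo^\ell$ one can compute in polynomial time $O(\ell/k)$ strings of a common length in $[k/2,k]$ such that, if $C(x\mid w)\ge k$, one of them has rate at least $1/(5\lambda)$ given $w$.
\end{lemma}

\section{Lower bound on the length of the advice}

We begin with Fact~\ref{f:lower}. The argument is not new (compare~\cite{RT,Zim,BCH}), and we include it to have the bound in our parameters.

\begin{theorem}\label{t:lower}
Parameters: $m,d,h$ are integers computable from $n$, with $\log^2n\le d\le m/2$ and $m<n$.

Let $E:\zo^n\times\zo^h\to\zo^m$ be a computable ensemble such that every $x$ with $C(x\mid n)\ge m$ has some $\alpha$ with $C(E(x,\alpha))\ge m-d$. Then $h>\log\frac{n-m}{d}-1$ for all large $n$.
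\end{theorem}

\begin{proof}
Suppose that $2d\cdot2^h\le n-m$. Classify the strings $x$ by the first $2d$ bits of each of their $2^h$ outputs. The first class of maximum size is computable from $n$. It has at least $2^m$ members, so it contains an $x$ with $C(x\mid n)\ge m$. Each $E(x,\alpha)$ is determined by $n$, $\alpha$ and its last $m-2d$ bits. Its complexity is therefore at most $m-2d+O(\lambda)<m-d$, a contradiction.
\end{proof}

\section{Polynomial-time Kolmogorov extractors with almost optimal advice}

We first show how to raise the rate without advice, then construct short lists that contain a string of high rate, and then prove Facts~\ref{f:main} and~\ref{f:random}.

\subsection{Raising the rate with fresh strings}

\begin{definition}
A sequence $y_1,\dots,y_J$ is \emph{fresh given $w$} if $C(y_i\mid w,y_1,\dots,y_{i-1})\ge\lambda^2$ for all $i$.
\end{definition}

The members of a fresh sequence may have very low rate. They are useful because evaluating a polynomial at such a point preserves the rate of the polynomial up to a constant factor.

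\begin{lemma}\label{l:eval}
Let $u$ be a polynomial of degree less than $D$ over $\F_{2^b}$, and let $y\in\F_{2^b}$ satisfy $C(y\mid w,u)\ge\lambda^2/2$. Then $C(y,u(y)\mid w)\ge C(u\mid w)/D-O(\lambda)$.
\end{lemma}

\begin{proof}
Let $a=C(y,u(y)\mid w)$, and let $A$ be the set of pairs of complexity at most $a$ given $w$. The set of $y'$ with $(y',u(y'))\in A$ contains $y$ and can be enumerated from $w$, $u$ and $O(\lambda)$ bits. It has at least $D$ elements, since otherwise $C(y\mid w,u)=O(\lambda)$. So $u$ can be interpolated from $D$ members of $A$, each named by an index of $a+1$ bits. Hence $C(u\mid w)\le D(a+1)+O(\lambda)$.
\end{proof}

\begin{lemma}\label{l:amplify}
There are an integer $c_2$ and a constant $\eta\le1/8$, a power of $1/2$, with the following property. Let $G\in[2,n]$ be a power of two and let $\beta\ge G\lambda^3$. A polynomial-time function maps a string $v$ of length at least $G^{c_2}\beta$, and a sequence of $c_2\log G$ strings of length $\beta$, to a string of length $2\beta$. If $v$ has rate at least $1/G$ given $w$ and the sequence is fresh given $(w,v)$, then the output has rate at least $2\eta$ given $w$.
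\end{lemma}

\begin{proof}
Fix a power of two $\rho$ so large that $L=\rho^{c_1}$ and $q=256L$ satisfy $\rho\ge48\log q$. Put $\gamma_0=1/(36\log q)$ and $c_2=q+1$. We run $\log G$ rounds, starting from $v$. Each round uses the next $q$ members of the sequence, which we call $y_1,\dots,y_q$.

Suppose the current string has length $\ell$ and rate at least $\gamma\ge\gamma_0/G$ given $w$. Lemma~\ref{l:pointline}(a) gives $L$ strings of length $\ell'\ge\ell/L$, one of which has complexity at least $2\kappa$ given $w$, where $\kappa=\frac12\min(\rho\gamma,2/3)\,\ell'$. Lemma~\ref{l:merger}(b) turns them into strings $v_1,\dots,v_q$ of length $\ell'\log q$. At least $3q/4$ of these satisfy $C(v_i\mid w)\ge\kappa$; call them good. View each $v_i$ as a polynomial of degree less than $q$ over $\F_{2^b}$, where $b=\lceil\ell'(\log q)/q\rceil$, and pad $y_i$ to $b$ bits. The new current string is
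\[
p_1p_2\cdots p_q,\qquad\text{where } p_i=(y_i,v_i(y_i)).
\]
Its length is between $\ell'$ and $3\ell'\log q$. In particular, in every round $b\ge|v|/(qL^{\log G})\ge\beta$, so the padding is possible. Also $\kappa$ is at least a constant multiple of $\lambda^3$, so the two lemmas apply.

We claim that $C(p_1\cdots p_q\mid w)\ge\kappa/4$. Suppose not, and put $w_i=(w,p_1\cdots p_{i-1})$. Every good $v_i$ then has $C(v_i\mid w_i)\ge3\kappa/4-O(\lambda)$. The strings $v_i,p_1,\dots,p_{i-1}$ are computable from $v$, the members of the sequence that precede $y_i$, and $O(\lambda)$ bits. Therefore $C(y_i\mid w_i,v_i)\ge\lambda^2/2$. By Lemma~\ref{l:eval}, $C(p_i\mid w_i)\ge3\kappa/(4q)-O(\lambda)$ for every good $v_i$. The chain rule gives $C(p_1\cdots p_q\mid w)\ge9\kappa/16-O(\lambda)$, a contradiction.

The new rate is thus at least $\min(\rho\gamma,2/3)/(24\log q)\ge\min(2\gamma,\gamma_0)$. After the last round we have a string $v^*$ of length at least $\beta$ and rate at least $\gamma_0$. View it as a polynomial over $\F_{2^\beta}$ with at most $2|v^*|/\beta$ coefficients, and output $(y,v^*(y))$, where $y$ is the next member of the sequence. By Lemma~\ref{l:eval}, the output has complexity at least $\gamma_0\beta/2-O(\lambda)$ given $w$. So any $\eta\le\gamma_0/10$ works.
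\end{proof}

Next we find fresh sequences. Fix $\delta\in(0,1/8]$ with $H(4\delta)\le1/(4c_2)$, where $H$ is the binary entropy function, and let $\Delta$ be given by Theorem~\ref{t:expander}. Let $u$ be a polynomial over $\F_{2^b}$. Identify the $N\le2^b$ vertices of the graph in that theorem with distinct field elements. For a vertex $a$, let $Y_r(a)$ be the concatenation, in a fixed order, of the values of $u$ on the ball of radius $r$ around $a$. Thus $|Y_r(a)|\le\Delta^rb$. Call $a$ \emph{stuck at radius $r$} if
\[
C(Y_{r+1}(a)\mid w,Y_r(a))<2\lambda^2 .
\]

\begin{lemma}\label{l:balls}
If $u$ has degree less than $\delta N/3$ and $C(u\mid w)>\Delta^rb+3N\lambda^2$, then at most $\delta N$ vertices are stuck at radius $r$.
\end{lemma}

\begin{proof}
Suppose more than $\delta N$ vertices are stuck. The subgraph they induce has a component with at least $\delta N/3$ vertices. Otherwise some union of components would have size in $[\delta N/3,2\delta N/3)$, and no edge would join it to the remaining stuck vertices, of which there are more than $\delta N/3$.

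List the vertices of this component so that each one after the first is adjacent to an earlier one. Write down this list, the string $Y_r$ of its first vertex, and, for each listed vertex $a$, a shortest program for $Y_{r+1}(a)$ given $(w,Y_r(a))$. This takes at most $\Delta^rb+N(2\lambda^2+O(\lambda))$ bits. Since $Y_{r+1}(a)$ determines $Y_r(a')$ for every neighbor $a'$ of $a$, these data and $w$ give the values of $u$ on the whole component. Interpolation gives $u$, which contradicts the bound on $C(u\mid w)$.
\end{proof}

\subsection{Short lists containing a string of high rate}

Let $\tau\ge\tau_0$ be a power of two, where $\tau_0$ is a constant that is large in terms of all the constants above. Define
\[
P=\tau^{3c_1+4},\quad g=(\tau^3P)^2,\quad G=g\tau^2,\quad J=2c_2\log G,\quad W=2g\,G^{c_2}\Delta^J .
\]
The numbers $P,g,G,W$ are powers of two, and each is $\tau^{O(1)}$.

\begin{lemma}\label{l:recursion}
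Let $\tau\le\sqrt\lambda$ and $0\le j\le\tau$. Let $k$ be a power of two with $k\ge P^j\sqrt n$ and $2^jk\le2n$. From a string $x$ of length $2^jk$ one can compute in time $n^{O(1)}$ a list $\cL_j(x)$ of $W^22^j$ strings of length $k/W$ such that, if $C(x\mid w)\ge k/4$, one of them has rate at least $\eta$ given $w$.
\end{lemma}

\begin{proof}
We use induction on $j$. Lists that come out too short are filled up with repetitions. Since $k\ge\sqrt n$ and $2^\tau=n^{o(1)}$, any term of the form $2^{O(\tau)}\lambda^{O(1)}$ is negligible compared with $k/\tau^{O(1)}$. This takes care of all hypotheses involving powers of $\lambda$ in the lemmas used below.

For $j=0$, cut $x$ into $W$ equal blocks. One of them has complexity at least $k/(4W)-O(\lambda)\ge\eta k/W$ given $w$. Now let $j\ge1$.

\smallskip
\emph{Step 1: splitting the source.} Let $M\ge k/(20\tau)$. Every dyadic interval of weight at least $M$ contains a dyadic interval of depth less than $2\tau$ whose two halves both have weight at least $M/(4\tau)$. Otherwise, by moving repeatedly to the heavier half, we would reach an interval of depth $2\tau$ and weight at least $M/2$. This is impossible, because such an interval has length at most $k2^{-\tau}$.

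Apply this observation to the whole string with $M=k/5$. Apply it again to the right half of the resulting interval with $M=k/(20\tau)$. We obtain a dyadic interval $I$. Put $u_1=x_{<I}$, and let $u_2,u_3$ be the two halves of $x_I$. Then
\begin{equation}\label{e:split}
C(u_1\mid w),\quad C(u_2\mid w,u_1),\quad C(u_3\mid w,u_1,u_2)\ \ge\ k/\tau^3 .
\end{equation}
Write $|u_2|=|u_3|=2^{j-i}k$. Then
\begin{equation}\label{e:adm}
1\le i\le2\tau\qquad\text{and}\qquad2^{j-i}\ge1/(2\tau^3).
\end{equation}
The algorithm performs Steps 2--5 for every dyadic interval that satisfies~\eqref{e:adm}. The statements about complexity in these steps concern an interval that also satisfies~\eqref{e:split}. Put $w_1=(w,u_1)$.

\smallskip
\emph{Step 2: the recursive calls.} Let $j'=\max(j-i,0)<j$. The rate of $u_2$ given $w_1$ is at least $2^{i-j}/\tau^3$. Lemma~\ref{l:pointline}(a) with $\rho=\tau^3$ gives $\tau^{3c_1}$ strings, one of which has rate at least $\frac23 2^{-j'}$ given $w_1$. Pad them to the next power of two, and write this length as $2^{j'}k'$. By~\eqref{e:adm} we have $2^{j-i}\le2^{j'}\le2\tau^32^{j-i}$, and so $k/P\le k'\le k$. One of the padded strings has complexity at least $k'/4$ given $w_1$.

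Apply $\cL_{j'}$ to each padded string. This is allowed because $k'\ge P^{j'}\sqrt n$. After filling up, we have $PW^22^{j-i}$ strings of length $k'/W$, and one of them has rate at least $\eta$ given $w_1$.

\smallskip
\emph{Step 3: shortening the list.} Concatenate these strings in groups of $g$. This leaves
\[
L=PW^22^{j-i}/g
\]
strings, and $L$ is a power of two. Fix a constant power of two $K\ge\max(256,3/\delta)$ and put $N=KL$. Note that $\log N\le2\tau$. Lemma~\ref{l:merger}(b) over $\F_N$ gives $N$ strings $v_a$ of length $g(k'/W)\log N\ge k/W$. All but $N/4$ of them have complexity at least $\eta k'/(3W)$ given $w_1$, and hence rate at least $\eta/(6g\tau)\ge1/G$.

\smallskip
\emph{Step 4: restoring the rate.} View $u_3$ as a polynomial of degree less than $L$ over $\F_{2^b}$, where $b=|u_3|/L=gk/(PW^2)$. Put $\beta=\Delta^Jb$. By the definition of $W$,
\begin{equation}\label{e:beta}
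G^{c_2}\beta=\frac{k}{2PW}.
\end{equation}
Identify the $N$ indices $a$ with the vertices of the expander, and form the strings $Y_r(a)$ from $u_3$. For every $a$ and every $T\subseteq\{0,\dots,J-1\}$ with $|T|\le4\delta J$, take the strings $Y_{r+1}(a)$ for the first $J/2=c_2\log G$ radii $r\notin T$, and pad them to length $\beta$. Apply the function of Lemma~\ref{l:amplify} to $v_a$ and this sequence. By~\eqref{e:beta}, $v_a$ is long enough. Call the result $y_{a,T}$; it has length $2\beta$. The number of sets $T$ is at most $2^{H(4\delta)J}\le\sqrt G$.

By~\eqref{e:split} and~\eqref{e:beta}, Lemma~\ref{l:balls} applies with the condition $(w_1,u_2)$ to every $r<J$. By Markov's inequality, at most $N/4$ vertices are stuck at more than $4\delta J$ of these radii. So some $a$ is stuck at no more than $4\delta J$ radii and has $v_a$ of rate at least $1/G$ given $w_1$. Let $T$ be the set of radii at which this $a$ is stuck. Up to $O(\lambda)$ bits, $v_a$ is computable from $u_2$, and $Y_r(a)$ determines all the members of the sequence that precede $Y_{r+1}(a)$. The sequence is therefore fresh given $(w_1,v_a)$, and Lemma~\ref{l:amplify} yields
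\[
C(y_{a,T}\mid w,u_1)\ge4\eta\beta .
\]

\smallskip
\emph{Step 5: restoring the length.} Apply Lemma~\ref{l:stretch} to $u_1$ and each $y_{a,T}$, with $e=2\eta\beta$ and $s=k/(2\beta W)$. Put the results, which have length $k/W$, into $\cL_j(x)$. For the pair $(a,T)$ found above, the hypotheses of that lemma hold by~\eqref{e:split} and the last display. The corresponding result has complexity at least $se=\eta k/W$ given $w$, as required.

\smallskip
\emph{Size and time.} There are $2^{i-1}$ intervals for each $i$, so the number of outputs is at most
\[
\sum_{i=1}^{2\tau}2^{i-1}\cdot\frac{KPW^22^{j-i}}{g}\cdot\sqrt G
=\frac{K\tau^2P}{\sqrt g}\,W^22^j=\frac K\tau\,W^22^j\le W^22^j .
\]
Each call does polynomial work of its own and makes at most $2^{2\tau}P\le2^{3\tau}$ recursive calls. The depth of the recursion is at most $\tau$. So there are $O(2^{3\tau^2})=O(n^3)$ calls in total.
\end{proof}

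\begin{lemma}\label{l:seeds}
There is a constant $c_3$ such that the following holds. Let $\tau\in[\tau_0,4\lambda]$ and $k\ge\max(n2^{-\tau},\lambda^{c_3})$ be powers of two, let $0\le j\le\tau$, and let $2^jk\le2n$. From a string $x$ of length $2^jk$ one can compute in polynomial time $2^j\tau^{O(1)}$ strings with lengths in $[\lambda^4,k]$ such that, if $C(x\mid w)\ge k$, one of them has rate at least $1-\tau^{-2}$ given $w$.
\end{lemma}

\begin{proof}
If $\tau\le\sqrt\lambda$, then $k\ge P^\tau\sqrt n$ and we use Lemma~\ref{l:recursion}. Otherwise $\lambda<\tau^2$ and we use Lemma~\ref{l:folded}. In both cases we get $2^j\tau^{O(1)}$ strings with lengths in $[k/\tau^{O(1)},k]$, one of which has rate at least $\tau^{-3}$. Apply Lemma~\ref{l:pointline}(a) with $\rho=\tau^3$ to each of them, and then Lemma~\ref{l:pointline}(b) with $\rho=\tau^2$ to each result. The number of strings grows, and their lengths shrink, by a factor $\tau^{O(1)}$. Since $\tau\le4\lambda$, all requirements on lengths are met when $c_3$ is large.
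\end{proof}

\subsection{The extractors}

Here is the precise form of Fact~\ref{f:main}. In this theorem and the next, the algorithm receives the parameters as part of its input.

\begin{theorem}\label{t:main}
There is a constant $c$ for which the following holds. Parameters: $n,m,d$ are positive integers with $m\le n$ and $\log^cn\le d\le n/4$.

There is a function $E:\zo^n\times\zo^h\to\zo^m$, computable in time $n^{O(1)}$, with
\[
h\le\log\frac nd+c\log\log\frac nd,
\]
such that for all $x$ and $w$ with $C(x\mid w)\ge m$ there is an $\alpha$ with $C(E(x,\alpha)\mid w)\ge m-d$.
\end{theorem}

\begin{proof}
A large $c$ forces $n$ to be large, and we may assume $m>d$. Let $t=n/d$. Let $\tau$ be the least power of two that is at least $\max(\tau_0,2\log t)$, and let $k$ be the largest power of two that is at most $d/(16\tau)$. Pad $x$ with zeros to a length $n'\in[n,2n)$ that is a power of two. Then $n'/k\le64\tau t\le2^\tau$, and $\tau$ and $k$ satisfy the hypotheses of Lemma~\ref{l:seeds}.

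The advice names a dyadic interval $I$ of length at least $k$, together with a member $y$ of the list that Lemma~\ref{l:seeds} produces from $x_I$. There are at most $(\tau+1)(n'/k)\tau^{O(1)}=t\,\tau^{O(1)}$ choices, which gives the bound on $h$.

\smallskip
\emph{The right advice.} Let $p$ be the least multiple of $k$ for which the prefix of length $p$ has complexity at least $m-d/4$ given $w$. This complexity is at most $m-d/4+k+O(\lambda)$, so $(p,n']$ has weight at least $d/8$. The interval $(p,n']$ is a disjoint union of at most $\tau$ dyadic intervals of length at least $k$. One of them, $I$, has weight at least $d/(8\tau)\ge2k$. Put $u=x_{<I}$. Then $C(x_I\mid w,u)\ge k$, so some $y$ in the list of $x_I$ gives
\begin{equation}\label{e:advice}
C(u\mid w)\ge m-d/4-O(\lambda),\qquad C(y\mid w,u)\ge(1-\tau^{-2})|y| .
\end{equation}

\smallskip
\emph{The output.} Following Wigderson and Zuckerman~\cite{WZ}, we repeatedly extract half of what is left. Let $y_1,\dots,y_\tau$ be consecutive blocks of $y$ of length $a=\lfloor|y|/\tau\rfloor$, and let $e=\lfloor a/c_0\rfloor$. Then $e\ge\lambda^2$ and $|y|/\tau^2\le e/2$. Put
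\[
m_0=m-\lceil d/2\rceil,\qquad\kappa_i=\lfloor m_{i-1}/2\rfloor,\qquad m_i=m_{i-1}-\kappa_i .
\]
Let $z_i=\Ext_i(u,y_i)$, where $\Ext_i$ is the extractor of Theorem~\ref{t:guv} with $\kappa_i$ output bits and error $2^{-e}$. If $\kappa_i=0$, then $z_i$ is empty. The output is $z_1\cdots z_\tau$, padded with zeros to length $m$. If the advice names no pair, or if $|u|<m_0$, the output is $0^m$.

\smallskip
\emph{Analysis.} Take the advice from~\eqref{e:advice}, and put $w_i=(w,z_1\cdots z_{i-1})$. The string $z_1\cdots z_{i-1}$ has length $m_0-m_{i-1}$ and is computable from $u,y_1,\dots,y_{i-1}$ and the parameters. So~\eqref{e:advice} implies
\begin{equation}\label{e:round}
C(u\mid w_i)\ge2\kappa_i+d/8,\qquad C(y_i\mid w_i,u)\ge a-e/2-O(\lambda).
\end{equation}
Let $A$ be the set of $\kappa_i$-bit strings of complexity less than $\kappa_i-e$ given $w_i$. Its density is less than $2^{-e}$. Call $u'\in\zo^{|u|}$ heavy if $\Ext_i(u',y')\in A$ for more than $2^{a-e+1}$ seeds $y'$. There are fewer than $2^{2\kappa_i}$ heavy strings, since otherwise the uniform distribution on them would violate Theorem~\ref{t:guv}. They can be enumerated, so $u$ is not heavy by~\eqref{e:round}. If $z_i$ were in $A$, we would then have $C(y_i\mid w_i,u)\le a-e+O(\lambda)$, contrary to~\eqref{e:round}. Thus $C(z_i\mid w_i)\ge\kappa_i-e$.

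We have $m_\tau\le n2^{-\tau}+1\le k+1$ and $\tau e\le k$. By the chain rule, the complexity of the output given $w$ is at least
\[
m_0-m_\tau-\tau e-O(\tau\lambda)\ \ge\ m-d/2-2k-O(\lambda^2)\ \ge\ m-d .\qedhere
\]
\end{proof}

We turn to Fact~\ref{f:random}. A single merger that keeps the rate close to $1$ would multiply the length of the advice by a large factor. We avoid this by first using two mergers that keep the complexity but not the rate.

\begin{theorem}\label{t:random}
There is a constant $c'$ for which the following holds. Parameters: $n$, $m$ and $1/\epsilon$ are integers with $\log^{c'}n\le m\le n$ and $2\le1/\epsilon\le\log n$.

There is a function $E:\zo^n\times\zo^h\to\zo^m$, computable in time $n^{O(1)}$, with
\[
h\le\log\frac nm+c'\log\log\frac{4n}{m}+\frac{c'}{\epsilon^2},
\]
such that for all $x$ and $w$ with $C(x\mid w)\ge m$, at least a $1-\epsilon$ fraction of the strings $\alpha$ satisfy $C(E(x,\alpha)\mid w)\ge(1-\epsilon)m$.
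\end{theorem}

\begin{proof}
Put $\zeta=\epsilon/20$, $d=\lceil\zeta m\rceil$, $m_i=m-3(i-1)d$ and $x_1=x$. There are three rounds. Round $i$ applies Theorem~\ref{t:main} to $x_i$, with parameters $m_i$ and $d$ and with all advice values. This is possible when $c'$ is large. It yields
\[
L_i\le\frac{|x_i|}{d}\Big(\log\frac{|x_i|}{d}\Big)^{c}
\]
strings of length $m_i$. The round passes a curve through these strings, as in Lemma~\ref{l:merger}(a). It lets $x_{i+1}$ be the value of the curve at a uniformly random element of a field $\F_{q_i}$. The three field elements form the advice. We show that if $C(x_i\mid w)\ge m_i$, then $C(x_{i+1}\mid w)\ge m_{i+1}$ with probability at least $1-\zeta$. Theorem~\ref{t:main} loses $d$ bits of complexity, so the merger may lose $2d$.

In rounds $1$ and $2$ take $S=\zo$, $r=m_i$ and $\mu=\lceil\zeta^2m_i\rceil$, and let $q_i$ be the least power of two that is at least $2L_i/\zeta^3$. At most $2L_i/\zeta^2\le\zeta q_i$ field elements are exceptional. At the others, the merger loses at most $\mu\log(3+3\zeta^{-2})+\lambda^2\le2d$. Also $|x_{i+1}|\le m\log q_i$.

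In round $3$ put $\theta=\lceil\log(4L_3/\zeta)\rceil$ and $\sigma=\theta/\zeta$. Take $|S|=2^\sigma$, $q_3=2^{\sigma+\theta}$ and $\mu=r=\lceil m_3/\sigma\rceil$, padding the strings to $r\sigma$ bits. At most $2^\sigma L_3\le\zeta q_3$ elements are exceptional, and the loss at the others is at most $2r+\lambda^2+O(\lambda)\le2d$. Since $\sigma\le d$, we have $|x_4|=(1+\zeta)r\sigma\le(1+\zeta)(m-5d)\le m$.

The output is $x_4$ padded to length $m$. With probability at least $1-3\zeta$, its complexity given $w$ is at least $m-10d\ge(1-\epsilon)m$.

It remains to bound the advice. Write $R=\log\log\frac{4n}m+\log\frac1\epsilon$. Then $\log q_1\le\log\frac nm+O(R)$, $\log q_2=O(R)$ and $\theta=O(\log R+\log\frac1\epsilon)$. Hence $\log q_3\le2\theta/\zeta\le\theta^2+\zeta^{-2}=O(R+\epsilon^{-2})$.
\end{proof}

\begin{corollary}\label{c:rate1}
Parameters: $m=m(n)$ and $h=h(n)$ are computable in time $n^{O(1)}$, $\log^{c'}n\le m\le n$, and
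\[
h=\log\frac nm+c'\log\log\frac{4n}m+\omega(1).
\]
There is a polynomial-time ensemble $E:\zo^n\times\zo^h\to\zo^m$ such that, for every $x$ with $C(x\mid n)\ge m$, a $1-o(1)$ fraction of the strings $\alpha$ satisfy $C(E(x,\alpha)\mid m)\ge m-o(m)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:random} with $w=n$ and the least admissible $\epsilon$ for which its bound on the advice is at most $h$. Ignore the surplus advice bits. Then $\epsilon\to0$. Replacing the condition $n$ by $m$ changes the complexity by $O(\lambda)=o(m)$.
\end{proof}

For $m\le n/2$, every $h=\omega(\log\frac nm)$ meets this requirement. So, for $\log^{c'}n\le m\le n/2$ and efficiently computable parameters, the corollary gives the conclusion of the main theorem of~\cite{Zim} with shorter advice and in polynomial time.

\appendix
\section{Appendix}

All complexities and rates in this appendix are conditional on $w$.

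\begin{proof}[\bf Proof of Lemma~\ref{l:pointline}]
One step pads a string $x$ of length $\ell$ to $3p$ bits and reads it as $(a,b,c)\in\F_q^3$, where $q=2^p$. It outputs the two $2p$-bit strings $(a,c)$ and $(b,ab+c)$. These are a line and a point on it, and together they determine $x$. Suppose both have complexity less than $\kappa$. Then $x$ is one of the incidences between two enumerable sets of size less than $2^\kappa$. So $C(x\mid w)$ is at most the logarithm of the number of these incidences, plus $O(\lambda)$.

(a) Let $p$ be the least prime that is at least $\ell/3$, so that $3p=(1+o(1))\ell$. Let $x$ have rate at least $\gamma$, where $\gamma\le2/3$ and $\gamma\ell\ge\lambda^2$. Put $\kappa=\lceil(1+\alpha_0/2)\,2\gamma p\rceil\le1.5p$. If both outputs had complexity less than $\kappa$, Theorem~\ref{t:incidence}(a) would give
\[
C(x\mid w)\le(3/2-\alpha_0)\kappa+O(\lambda)\le(1-\alpha_0/6)\,3\gamma p+O(\lambda)<\gamma\ell .
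\]
So one output has rate at least $(1+\alpha_0/2)\gamma$.

(b) Let $p=\lceil\ell/3\rceil$. Let $x$ have rate at least $1-\nu$, where $\nu\le1/3$ and $\nu\ell\ge\lambda^2$. Put $\kappa=\lceil(1-0.8\nu)\,2p\rceil$. Theorem~\ref{t:incidence}(b) bounds the number of incidences by
\[
4q^{3-3.2\nu}+2q^{2.5-1.6\nu}\le6q^{3-3.1\nu}.
\]
Since $(3-3.1\nu)p+O(\lambda)<(1-\nu)\ell$, one output has rate at least $1-0.8\nu$.

In each case we apply the step to all current strings $O(\log\rho)$ times. Each application doubles the list and multiplies the length by a factor in $[2/3,1]$. For large $c_1$ the stated bounds hold, and so do the conditions $\gamma\ell\ge\lambda^2$ and $\nu\ell\ge\lambda^2$ at every step. Repetitions bring the list to exactly $\rho^{c_1}$ members.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:stretch}]
Let $\F=\F_{2^{|y|}}$ and $D=\lfloor|u|/|y|\rfloor+1$. View $u$ as a polynomial of degree less than $D$ over $\F$, and fix an irreducible polynomial $F$ of degree $D$. Put $u_i=u^{2^{ei}}\bmod F$. The output is $z=z(u,y)=(u_0(y),\dots,u_{s-1}(y))$.

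Let $A$ be the set of points of $\F^s$ of complexity less than $se$. Since $|A|<2^{se}$, some nonzero polynomial $Q$ in $s$ variables, with individual degrees less than $2^e$, vanishes on $A$. Call $u'$ heavy if $z(u',y')\in A$ for at least $sD2^e$ values $y'$. For a heavy $u'$, the polynomial $Q(u'_0,\dots,u'_{s-1})$ has more roots than its degree, so it is zero. Hence $u'$, as an element of the field $\F[Y]/(F)$, is a root of $Q(Z,Z^{2^e},\dots,Z^{2^{e(s-1)}})$. This polynomial is nonzero and has degree less than $2^{se}$.

The heavy strings thus form an enumerable set of size less than $2^{se}$, and $u$ is not among them. If $z$ were in $A$, we would get $C(y\mid w,u)\le e+O(\lambda)$, contrary to the hypothesis.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:merger}]
For $A\subseteq\F_q^r$, let $B(A,T)$ be the set of points of $S^r$ that lie on a curve of degree less than $L$ taking values in $A$ at more than $T$ elements of $\F_q$. If $A$ is enumerable, so is $B(A,T)$. We claim that
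\begin{equation}\label{e:closure}
|B(A,T)|\le|A|\tbinom{r+\mu}{\mu}\qquad\text{whenever }T\ge|S|Lr/\mu .
\end{equation}
Let $V$ be the space of polynomials over $\F_q$ in $r$ variables with individual degrees less than $|S|$. Those that vanish with multiplicity $\mu$ on $A$ form a subspace of codimension at most $|A|\binom{r+\mu}\mu$. The restriction of such a polynomial to one of the curves above has degree less than $|S|Lr$ and more than $T\mu$ roots, counted with multiplicity. So it is zero, and the polynomial vanishes on $B(A,T)$. But evaluation identifies $V$ with the space of all functions on $S^r$. The polynomials that vanish on $B(A,T)$ therefore have codimension exactly $|B(A,T)|$. This proves~\eqref{e:closure}.

(a) Let $A$ be the set of points whose complexity is below the stated bound. If the statement fails, all the $z_i$ lie in $B(A,|S|Lr/\mu)$. Then~\eqref{e:closure} gives $M\le M-\lambda^2+O(\lambda)$, which is false.

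(b) Let $A$ be the set of points of complexity less than $M/2$, and let $B=B(A,64L)$. If the statement fails, $B$ contains all the $z_i$, so $|B|\ge2^\kappa$ for $\kappa=\lfloor0.9M\rfloor$. Fix $2^\kappa$ points of $B$. Under a random $\F_2$-linear map $\pi:\F_2^r\to\F_2^\kappa$, the expected number of colliding pairs among them is less than $2^{\kappa-1}$. So some $\pi$ has $|\pi B|>2^{\kappa-1}$. Extend $\pi$ linearly over $\F_q$. It maps curves of degree less than $L$ to such curves, so $\pi B\subseteq B(\pi A,64L)$. Apply~\eqref{e:closure} in dimension $\kappa$ with $\mu=\lceil\kappa/32\rceil$. Since $\binom{\kappa+\mu}\mu\le99^\mu\le2^{\kappa/4}$, we get $2^{\kappa-1}<2^{M/2+1+\kappa/4}$. This is false for large $M$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:folded}]
Let $q$ be the power of two in $(128n,256n]$, and let $\xi$ generate $\F_q^*$. View $x$ as a polynomial $f$ over $\F_q$ of degree less than $D=\lceil\ell/\log q\rceil$. Let $s$ be the largest multiple of $32$ with $2s\log q\le k$, and let $L=\lceil32D/s\rceil=O(\ell/k)$. Note that $D\le sL<q-1$. The outputs are the windows
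\[
\big(f(\xi^{sj+i})\big)_{0\le i<2s},\qquad0\le j<L .
\]

Let $A$ be the set of vectors in $\F_q^{2s}$ of complexity less than $s/2$. Let $A'$ consist of their runs of $s$ consecutive entries that start at one of the first $s$ positions. Then $|A'|<s2^{s/2}$. For a multilinear polynomial in $s$ variables, vanishing with multiplicity $s/32$ at a point imposes at most $2^{H(1/32)s}\le2^{s/4}$ linear conditions. Since $s2^{3s/4}<2^s$, some nonzero multilinear $Q$ vanishes with this multiplicity on $A'$.

Suppose all windows of $f$ lie in $A$. Then $Q(f(Y),f(\xi Y),\dots,f(\xi^{s-1}Y))$ has degree less than $sD$ and has $sL$ roots of multiplicity at least $s/32$, so it is zero. The polynomial $Y^{q-1}-\xi$ is irreducible~\cite{GR}, and modulo it $f(\xi Y)\equiv f(Y)^q$. Thus $f$, as an element of the quotient field, is a root of the nonzero polynomial $Q(Z,Z^q,\dots,Z^{q^{s-1}})$, whose degree is less than $q^s$.

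The polynomials with all windows in $A$ therefore form an enumerable set of size less than $q^s\le2^{k/2}$. Since $C(x\mid w)\ge k$, the string $x$ is not in this set. So one of its windows has complexity at least $s/2$, and hence rate at least $1/(4\log q)\ge1/(5\lambda)$.
\end{proof}

\end{document}
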